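\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{lowerfull}{Theorem \ref{thm:lower} (full statement)}
\newtheorem*{upperfull}{Theorem \ref{thm:upper} (full statement)}
\newcommand{\R}{\mathbb R}
\newcommand{\Ev}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Bag}{\mathrm{Bag}}

\title{Optimal Tolerant Robust Learning\\ with Few Empirical Risk Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One call to a robust empirical risk minimization (RERM) oracle learns a regular class of VC dimension $v$ over $\R^d$ with tolerance $\gamma$, using roughly $vd\log(D/\gamma)/\epsilon^2$ samples for robustness regions of diameter $D$ \cite{BHKYC}. Large votes of RERMs were recently shown to remove the dependence on $d$, $D$ and $\gamma$ \cite{Mon26,HS26}. We determine the trade-off between these extremes. For every $T\ge1$ and every VC class, we give a learner that makes $O(T)$ oracle calls in expectation, combines at most $T$ of the answers, and has agnostic tolerant sample complexity
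\[
O\left(\frac{v+\frac{vd}{T}\log(2+\frac D\gamma)+\log\frac1\delta}{\epsilon^2}\right).
\]
A matching lower bound holds for all learners that combine $T$ hypotheses, including proper learners, once $v\ge\log_2T+6$ and $D\ge256\gamma$. Without tolerance, the same method attains the optimal sample complexity at every noise level with $O(v^*\log\log\frac1\epsilon)$ expected oracle calls, where $v^*$ is the dual VC dimension.
\end{abstract}

\section{Introduction}

An adversarially robust classifier must label an input $x$ correctly on a whole region $U_x$ of possible perturbations. The most direct way to look for one is \emph{robust empirical risk minimization} (RERM), which picks a hypothesis from a class $\cH$ with the fewest robust mistakes on the training data. RERM can fail on classes of VC dimension one, and so can every other proper learner \cite{MHS19}.

Two remedies are known. The first is \emph{tolerance} \cite{APU23}, in which the learner competes with the best hypothesis for regions enlarged by $\gamma$. Bhattacharjee, Hopkins, Kumar, Yu and Chaudhuri \cite{BHKYC} proved that a single RERM call then learns any geometrically regular class of VC dimension $v$ over $\R^d$ from
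\begin{equation}\label{eq:old}
O\left(\frac{vd\log\frac{dD}{\epsilon\gamma\delta}}{\epsilon^2}\right)
\end{equation}
samples, where $D$ bounds the diameter of the regions.

The second remedy is voting. Montasser \cite{Mon26} and Hanneke and Shaeiri \cite{HS26} showed that bagged RERMs need neither tolerance nor regularity, and \cite{HS26} reaches the optimal agnostic bound $O((v+\log\frac1\delta)/\epsilon^2)$. These votes are large. The agnostic learner of \cite{HS26} averages over all subsamples. Approximating that average to within $\epsilon$ by sampling uses on the order of $v^*/\epsilon^2$ calls, and the dual VC dimension $v^*$ can be exponential in $v$.

Each call stands for a full run of adversarial training, and each voter must be evaluated at test time. We therefore ask: \emph{how many samples does a learner need if it can afford only $T$ hypotheses?} We call a classifier assembled from $T$ members of $\cH$ \emph{$T$-sparse} (Definition~\ref{def:sparse}). Our first result limits what any such classifier can achieve, even when the regions are Euclidean balls.

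\begin{thm}[Lower Bound for Sparse Learners]\label{thm:lower}
Let $D\ge256\gamma>0$ and $v\ge\lceil\log_2T\rceil+5$. There is a $\gamma$-regular class of VC dimension at most $v$ over $\R^d$ such that, for balls of diameter $D$, every learner with $T$-sparse outputs has tolerant sample complexity
\[
\Omega\left(\frac{v+\frac{vd}{T}\log\frac D\gamma+\log\frac1\delta}{\epsilon^2}\right).
\]
\end{thm}

Thus \eqref{eq:old} can be improved only in its logarithms if the learner stays proper. With $T$ hypotheses, its leading term can at best be divided by $T$. Our main result achieves this for every $T$.

\begin{thm}[Tolerant Learning with $T$ Minimizers]\label{thm:upper}
Let $\cH$ be any class of VC dimension at most $v$ over $\R^d$, and let the robustness regions have diameter at most $D$. For every $T\ge1$, the algorithm SparseRERM makes at most $4T+1$ RERM calls in expectation, outputs a $T$-sparse classifier, and has tolerant sample complexity
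\[
O\left(\frac{v+\frac{vd}{T}\log(2+\frac D\gamma)+\log\frac1\delta}{\epsilon^2}\right).
\]
\end{thm}

For $T=1$ and $\gamma$-regular $\cH$ the learner is proper, and the factor $\log\frac{dD}{\epsilon\gamma\delta}$ in \eqref{eq:old} shrinks to the optimal $\log(2+\frac D\gamma)$. For $T=\lceil d\log(2+D/\gamma)\rceil$ we obtain the dimension-free rate of \cite{HS26}, with a number of calls that does not depend on $\epsilon$, $\delta$ or $\cH$. The full statements of both theorems also track the loss $\OPT$ of the best hypothesis.

The method also improves the known results in the original model, without tolerance.

\begin{thm}[Optimal Rates with Few Calls and No Tolerance]\label{thm:dual}
Let $\cH$ have VC dimension at most $v$ and dual VC dimension at most $v^*$. Let the robustness regions be arbitrary, and let $\gamma\ge0$. A variant of SparseRERM makes $O(v^*\log\log\frac4\epsilon)$ RERM calls in expectation and outputs an $O(v^*)$-sparse classifier. With probability at least $1-\delta$, its robust loss is at most $\OPT+\epsilon$ once it is given
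\[
O\left(\frac{\OPT+\epsilon}{\epsilon^2}\Big(v+\log\frac1\delta\Big)\right)
\]
samples.
\end{thm}

This is the optimal sample bound of \cite{HS26}, with the factor $1/\epsilon^2$ in the number of calls replaced by $\log\log\frac1\epsilon$. It improves both resources of the agnostic learner in \cite{Mon26}, which makes $O(v^*\log\frac n\delta)$ calls on $n$ samples and has $v\log^2n$ in place of $v$. In the oracle model of \cite{Mon26}, $\Omega(v^*)$ calls are necessary regardless of the sample size.

We leave open whether the factor $\log\log\frac1\epsilon$ can be removed. Our constants are also very large, and it would be useful to know whether plain majority votes achieve the same trade-off in the agnostic setting.

\section{Related Work}

Tolerant robust learning was introduced by Ashtiani, Pathak and Urner \cite{APU23}. Following \cite{BHKYC}, Raman, Subedi and Tewari \cite{RST23} proved a proper bound of the form $O((v\log k+\log\frac1\delta)/\epsilon^2)$, with $k$ a covering number, under a related niceness condition. The worst-case upper bound at $T=1$ is essentially theirs, and it rests on the same counting as the bound for finite regions in \cite{AKM22}. Later, \cite{APU25} showed that proper tolerant learning is impossible for general VC classes, and that rounding a hypothesis to a net restores learnability. We use their rounding step.

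Our subroutine trains RERMs on random halves of a sample. This is the binomial bagging of \cite{HS26}, and the leave-one-out comparison of retained and omitted examples comes from \cite{MQZ26,HS26}. The robust analyses in \cite{Mon26,HS26} fix one worst perturbation per example, and then sparsify the vote using the dual VC dimension as in \cite{MY16}. We replace the single perturbation by a greedily chosen set, which lets us handle any number of voters.

For the agnostic case we boost on the examples that an empirical minimizer gets right, following \cite{DMY16,MHS19}. The usual compression analysis of this reduction loses logarithmic factors. We avoid them by chaining across accuracy levels and stopping early, together with a bounded-density argument of the kind used for max-information \cite{DFHPRR15}. A different dichotomy between ERM and voting appears in \cite{HLZ24}. Optimal agnostic rates have also been obtained recently for partial concept classes \cite{Zou26}.

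Finally, our lower bound hides each hypothesis's mistakes inside the robustness regions, as in \cite{MHS19}. It also uses oppositely labeled points that a few hypotheses cannot tell apart, as in \cite{Mon26}. Our addition is a random set system that gives the exact dependence on $v$, $T$ and the size of the regions.

\section{Preliminaries}

Let $\cH$ be a class of classifiers $\R^d\to\{\pm1\}$ with VC dimension at most $v\ge1$. Its dual VC dimension is the VC dimension of the family of sets $\{h\in\cH:h(z)=1\}$, $z\in\R^d$, and $v^*\ge1$ denotes an upper bound on it. We write $B(x,r)$ for the closed Euclidean ball and $[n]=\{1,\dots,n\}$. Logarithms are natural unless marked otherwise, $\epsilon,\delta\in(0,\frac12)$, and majority votes break ties towards $+1$. The letters $c,C,C_0,C_1,\dots$ denote universal positive constants. We make the customary measurability assumptions.

\begin{defn}
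Let $U=\{U_x\}$ be a family of nonempty regions. The \textbf{robust loss} $\ell_U(f,\omega)$ of a classifier $f$ on an example $\omega=(x,y)$ is $1$ if $f(z)\ne y$ for some $z\in U_x$, and $0$ otherwise. Its mean under a distribution $\cD$ is $\ell_U(f,\cD)$.
\end{defn}

\subsection{Tolerant PAC learning}

For $\gamma>0$, let $U_x^\gamma$ be the set of points within distance $\gamma$ of $U_x$, and let $U^0=U$. Put
\[
\OPT=\OPT(\cD)=\inf_{h\in\cH}\ell_{U^\gamma}(h,\cD).
\]

\begin{defn}
A learner has \textbf{tolerant sample complexity} at most $m$ if, for all $n\ge m$ and all $\cD$, its output $f$ on $S\sim\cD^n$ satisfies $\ell_U(f,\cD)\le\OPT+\epsilon$ with probability at least $1-\delta$.
\end{defn}

As in \cite{BHKYC}, $\cH$ is \textbf{$\alpha$-regular} if, for each $h\in\cH$, every point lies in a closed ball of radius $\alpha$ on which $h$ is constant. An $\alpha$-regular class is also regular for every smaller radius.

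\begin{defn}\label{def:sparse}
A classifier $f$ is \textbf{$T$-sparse} if there are $h_1,\dots,h_T\in\cH$ and $G:\{\pm1\}^T\to\{\pm1\}$ such that $f(z)=G(h_1(z),\dots,h_T(z))$ at every $z$ for which all the $h_t$ are constant on $B(z,\gamma)$.
\end{defn}

This includes members of $\cH$, weighted or nested votes, and the result of smoothing or rounding any of these at scale $\gamma$.

\section{A Lower Bound for Sparse Learners}

We prove Theorem~\ref{thm:lower} at every noise level $\eta$. The version in the introduction is the case $\eta=\frac14$.

\begin{lowerfull}
Let $d,T\ge1$, $D\ge256\gamma>0$, $v\ge\lceil\log_2T\rceil+5$, and $U_x=B(x,D/2)$. There is a $\gamma$-regular class $\cH$ of VC dimension at most $v$ with the following property. Let $0\le\eta\le\frac14$, $\epsilon\le\frac1{16}$ and $\delta\le\frac18$. Suppose a possibly randomized learner on $n$ samples outputs a $T$-sparse $f$, and that $\ell_U(f,\cD)\le\eta+\epsilon$ with probability at least $1-\delta$ whenever $\OPT(\cD)=\eta$. Then
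\[
n\ge c\,\frac{\eta+\epsilon}{\epsilon^2}\left(v+\frac{vd}{T}\log\frac D\gamma+\log\frac1\delta\right).
\]
\end{lowerfull}

The main ingredient is a set system. Call a list of $s$ sets \emph{independent} if each of the $2^s$ membership patterns is realized by some element.

\begin{lem}\label{lem:system}
Let $r,T\ge1$ be integers, $v_0=\lceil\log_2T\rceil+5$, and $m=rv_0$. For $i\in[m]$ and $y\in\{\pm1\}$, let $\Sigma_{i,y}=\{\sigma\in\{\pm1\}^m:\sigma_i\ne y\}$. There are lists $\cF_{i,y}$ of subsets of $\Sigma_{i,y}$, with at most $2^{12rT}$ entries in total, such that:
\begin{enumerate}
\item Every subset of $\Sigma_{i,y}$ of size at most $T$ is contained in an entry of $\cF_{i,y}$.
\item No $v_0$ entries, taken from any of the lists, are independent.
\end{enumerate}
\end{lem}

\begin{proof}
Let $p=2^{-4r}$. Give each list $4mTp^{-T}$ random entries, where an entry of $\cF_{i,y}$ contains each element of $\Sigma_{i,y}$ with probability $p$, and all choices are independent. Put $s=rT$. Since $v_0\le5T$, we have $m\le5s$, so the total number of entries is $8m^2T2^{4s}\le200s^32^{4s}\le2^{12s}$.

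A fixed set of at most $T$ elements lies in no entry of its list with probability at most $e^{-4mT}$. Hence the first property fails with probability at most $2m\,2^{mT}e^{-4mT}<\frac12$.

If $v_0$ entries are independent, then $2^{v_0}$ distinct vectors realize their patterns. This requires $v_02^{v_0-1}$ specified memberships. A union bound over the entries and the vectors shows that the second property fails with probability at most
\[
2^{12sv_0}\cdot2^{m2^{v_0}}\cdot p^{v_02^{v_0-1}}=2^{m(12T-2^{v_0})}<\tfrac12,
\]
because $2^{v_0}\ge32T$. So both properties hold for some outcome.
\end{proof}

We outline the rest of the argument here and give the complete proof in Appendix~\ref{app:lower}.

\paragraph{Proof sketch (Theorem~\ref{thm:lower}).}
For each pair $(i,y)$, create an example with label $y$. Inside its region, place one small ball for each entry of $\cF_{i,y}$, and let $h_\sigma$ err on that ball exactly when $\sigma$ belongs to the entry. There is room to do this with $r$ of order $\frac dT\log\frac D\gamma$. The second property keeps the VC dimension below $v_0$. By the first, any $T$ hypotheses show the same pattern of labels somewhere in the region of $(i,+1)$ and somewhere in the region of $(i,-1)$. A sparse classifier must therefore give up one of these two examples. With $\lfloor v/v_0\rfloor$ copies, the learner faces an ordinary learning problem of VC dimension about $vr$.

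\section{Access to the Robustness Regions}

\subsection{Oracles}

We use the tolerant RERM oracle of \cite{BHKYC}, at the single radius $\gamma$.

\begin{defn}
A \textbf{RERM oracle} is a map $\cO$ that takes each finite multiset $S$ of examples to some $h\in\cH$ minimizing $\sum_{\omega\in S}\ell_{U^\gamma}(h,\omega)$. Ties are broken in an arbitrary fixed way.
\end{defn}

Like the agnostic learners of \cite{Mon26,HS26}, our algorithm also evaluates, on its training examples, the robust loss of classifiers that it has already built. These evaluations involve no search over $\cH$, and we do not count them as oracle calls.

\subsection{Finite regions}

Tolerance is used only to make the regions finite. The next lemma combines the discretizations of \cite{BHKYC} and \cite{APU25}.

\begin{lem}\label{lem:net}
Let $\gamma>0$, let each $U_x$ have diameter at most $D$, and put $k=(5+4D/\gamma)^d$. There are nonempty regions $N_x\subseteq U_x^\gamma$ with $|N_x|\le k$, and a map $\pi$ with $\|\pi(z)-z\|\le\gamma/2$ for all $z$, such that for every example $\omega$:
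\begin{enumerate}
\item $\ell_U(f\circ\pi,\omega)\le\ell_N(f,\omega)$ for every classifier $f$.
\item $\ell_U(h,\omega)\le\ell_N(h,\omega)$ for every $h\in\cH$, provided that $\cH$ is $\gamma/2$-regular.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Lambda\subset\R^d$ be a maximal set with pairwise distances greater than $\gamma/2$. Let $\pi(z)$ be a nearest point of $\Lambda$, and let $N_x=\Lambda\cap U_x^\gamma$. Maximality gives $\|\pi(z)-z\|\le\gamma/2$, so $\pi(U_x)\subseteq N_x$, which proves the first claim. The balls of radius $\gamma/4$ around the points of $N_x$ are disjoint and lie in a ball of radius $D+5\gamma/4$. Comparing volumes gives $|N_x|\le k$.

For the second claim, suppose $h(z)\ne y$ with $z\in U_x$. Take a ball $B(z',\gamma/2)$ containing $z$ on which $h$ is constant. The point $\pi(z')$ lies in this ball, so it is within $\gamma$ of $z$. It therefore belongs to $N_x$, and $h$ errs on it.
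\end{proof}

\section{Tolerant PAC Learning with Few Hypotheses}

We first show that a small vote comes within a constant factor of $\OPT$. We then use such votes to reach $\OPT+\epsilon$.

\subsection{Bagging with few voters}

Given $m$ examples, the procedure $\Bag_t$ draws $t$ independent uniformly random subsets of $[m]$, calls $\cO$ on the corresponding subsamples, and returns the majority of the $t$ answers.

When $t$ is much smaller than $\log k$, a union bound over $N_x$ controls only those perturbations on which a voter is very unlikely to err. The next lemma shows that a small \emph{core} of perturbations accounts for all the remaining errors, and that a typical voter is correct on the entire core.

\begin{lem}\label{lem:core}
Fix examples $\omega_i=(x_i,y_i)$ for $i\in[m+1]$, regions $N_x\subseteq U_x^\gamma$ (finite or not), and $p\in(0,1)$. Let $Q_i$ be the law of the oracle's answer on a uniformly random subset of the examples other than the $i$th. There are finite sets $Z_i\subseteq N_{x_i}$ such that, with $a_i=Q_i\{h:h(z)\ne y_i\text{ for some }z\in Z_i\}$:
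\begin{enumerate}
\item $|Z_i|\le a_i/p$.
\item $Q_i\{h:h(z)\ne y_i\text{ and }h\equiv y_i\text{ on }Z_i\}<p$ for every $z\in N_{x_i}$.
\item $\sum_ia_i\le4\sum_i\ell_{U^\gamma}(h^\circ,\omega_i)+10v\log\frac{10}p$ for every $h^\circ\in\cH$.
\end{enumerate}
\end{lem}

\begin{proof}
Start with $Z_i=\emptyset$. While some $z$ violates the second property, add it to $Z_i$. Each addition raises $a_i$ by at least $p$, so the process ends, and the first two properties hold.

Let $A=\sum_ia_i$ and $M=\sum_i\ell_{U^\gamma}(h^\circ,\omega_i)$. Let $\Pi(h)$ be the set of $i$ such that $h(z)\ne y_i$ for some $z\in Z_i$, and let $\mathcal P=\{\Pi(h):h\in\cH\}$. The set $\Pi(h)$ is determined by the values of $h$ on $s\le A/p$ fixed points. By Sauer's lemma, $|\mathcal P|\le\sum_{l\le v}\binom sl\le\lambda^{-v}(1+\lambda)^s$ for all $\lambda\in(0,1]$. Taking $\lambda=p/10$ gives
\begin{equation}\label{eq:sauer}
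\log|\mathcal P|\le v\log\frac{10}p+\frac A{10}.
\end{equation}

Let $R\subseteq[m+1]$ be uniformly random, and let $h_R$ be the oracle's answer on the examples indexed by $R$. Every fixed set $\Pi$ satisfies $\Ev\big[(3/2)^{|\Pi\setminus R|}(1/2)^{|\Pi\cap R|}\big]=1$. Summing over $\mathcal P$ and applying Jensen's inequality,
\[
\log\tfrac32\cdot\Ev|\Pi(h_R)\setminus R|-\log2\cdot\Ev|\Pi(h_R)\cap R|\le\log|\mathcal P|.
\]
Conditioned on $i\notin R$, the hypothesis $h_R$ has law $Q_i$. Hence $\Ev|\Pi(h_R)\setminus R|=A/2$. Since $Z_i\subseteq U_{x_i}^\gamma$ and $h_R$ is a minimizer,
\[
|\Pi(h_R)\cap R|\le\sum_{i\in R}\ell_{U^\gamma}(h_R,\omega_i)\le\sum_{i\in R}\ell_{U^\gamma}(h^\circ,\omega_i),
\]
and the right side has mean $M/2$. It follows that $A\le2M+5\log|\mathcal P|$. Substituting \eqref{eq:sauer} and solving for $A$ proves the third property.
\end{proof}

For the rest of this section, $N$, $k$ and $\pi$ are as in Lemma~\ref{lem:net}.

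\begin{lem}\label{lem:bag}
Let $P$ be a finitely supported distribution over examples. Let $\zeta\in(0,1]$, $t\ge1$, and $m\ge\frac v\zeta\big(1+\frac1t\log\frac k\zeta\big)$. With probability at least $\frac12$, the output $g$ of $\Bag_t$ on $m$ independent draws from $P$ satisfies
\[
\ell_N(g,P)\le512\max\{\OPT(P),\zeta\}.
\]
\end{lem}

\begin{proof}
Fix $m+1$ examples and apply Lemma~\ref{lem:core} with $p=\frac1{16}(\zeta/k)^{4/t}$. If $\Bag_t$ is run on all examples but the $i$th, its voters are independent draws from $Q_i$. Suppose their majority errs at some $z\in N_{x_i}$. Then either at least $t/4$ voters err somewhere on $Z_i$, or at least $t/4$ voters are correct on $Z_i$ and err at $z$.

The first event has probability at most $4a_i$ by Markov's inequality. The second occurs for some $z$ with probability at most $k2^tp^{t/4}=\zeta$. Now draw the $m+1$ examples from $P$ and average over $i$. Exchangeability and the third property of Lemma~\ref{lem:core} give
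\[
\Ev\,\ell_N(g,P)\le16\,\OPT(P)+\frac{40v}{m+1}\left(\log160+\frac4t\log\frac k\zeta\right)+\zeta\le16\,\OPT(P)+205\zeta.
\]
The claim follows from Markov's inequality.
\end{proof}

\subsection{Our algorithm}

SparseRERM starts with one minimizer $\hat h$ on the whole sample. It then builds votes $f_1,f_2,\dots$ that are correct on more and more of the examples that $\hat h$ gets right, and it stops as soon as one of them nearly matches the training loss of $\hat h$. A vote that fails this test must make almost the same training mistakes as $\hat h$. The votes before the stopping time are therefore close to one another, which allows a chaining argument.

Put
\[
K_j=2^{2^{j+3}},\qquad t_j=\left\lfloor\frac T{36\cdot2^j}\right\rfloor\qquad(j\ge1).
\]

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1:} SparseRERM$(S,\epsilon,T)$, where $S=(\omega_1,\dots,\omega_n)$
\smallskip\hrule
\begin{enumerate}
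\item Let $\hat h=\cO(S)$ and $E=\{i:\ell_{U^\gamma}(\hat h,\omega_i)=1\}$. Let $\tau$ be the least element of $\{1,\frac12,\frac14,\dots\}$ that is at least $\max\{|E|/n,\epsilon\}$. Set $V=v\big(1+\frac1T\log\frac k\tau\big)$ and $E_0=I_0=\emptyset$.
\item For levels $j=1,2,\dots$:
\begin{enumerate}
\item If $t_j=0$, set $f_j=\hat h$ and $I_j=I_{j-1}$, and go to (d).
\item Set $w(i)=1$ for all $i\in[n]$, and run $36$ rounds. In each round, repeat the following \emph{attempt} until it is accepted. Draw $m_j=\lceil K_j^3V/\tau\rceil$ independent indices with probabilities proportional to $w$, and run $\Bag_{t_j}$ on those examples to obtain $g$. Accept if
\begin{enumerate}
\item $\sum_iw(i)\,\ell_N(g,\omega_i)\le512\tau n$, and
\item at most $16K_j^5V$ of the draws lie in $\{i:w(i)>1\}\cup E_{j-1}$.
\end{enumerate}
After accepting, multiply $w(i)$ by $K_j$ for every $i\notin E$ with $\ell_N(g,\omega_i)=1$.
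\item Let $f_j$ be the majority of the $36$ accepted classifiers. Let $I_j$ consist of $I_{j-1}$ and all indices drawn in the accepted attempts.
\item Let $E_j=\{i\notin I_j:\ell_N(f_j,\omega_i)=1\}$. If $|E_j|\le|E|+\epsilon n$, output $f_j\circ\pi$.
\end{enumerate}
\end{enumerate}
\hrule\medskip

The algorithm needs to know neither $\delta$ nor $\OPT$.

\begin{upperfull}
Let $\cH$ have VC dimension at most $v$, let each $U_x$ have diameter at most $D$, and let $\gamma>0$. For every integer $T\ge1$, SparseRERM$(S,\epsilon/3,T)$ makes at most $4T+1$ oracle calls in expectation and outputs a $T$-sparse classifier $f$. For every $\cD$, if $S\sim\cD^n$ and
\begin{equation}\label{eq:n}
n\ge C\,\frac{\OPT+\epsilon}{\epsilon^2}\left(v+\frac vT\left(d\log\Big(2+\frac D\gamma\Big)+\log\frac2{\OPT+\epsilon}\right)+\log\frac1\delta\right),
\end{equation}
then $\ell_U(f,\cD)\le\OPT+\epsilon$ with probability at least $1-\delta$.
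\end{upperfull}

The version in the introduction follows because $x\log\frac2x\le1$ for $x>0$. In the range of Theorem~\ref{thm:lower}, the bound \eqref{eq:n} is also optimal at each fixed noise level with $\OPT+\epsilon\ge(\gamma/D)^d$.

The proof bounds $\ell_N(f_j,\cD)$ at the stopping level. For $T=1$ the algorithm stops at $f_1=\hat h$, so the second part of Lemma~\ref{lem:net} gives a proper learner.

\begin{cor}
If $\cH$ is $\gamma/2$-regular, then the proper learner $S\mapsto\cO(S)$ satisfies the guarantee of Theorem~\ref{thm:upper} with $T=1$. For $v\ge5$, $D\ge256\gamma$, $\epsilon\le\frac1{16}$ and $\delta\le\frac18$, the worst-case tolerant sample complexity of properly learning $\gamma$-regular classes is
\[
\Theta\left(\frac{vd\log\frac D\gamma+\log\frac1\delta}{\epsilon^2}\right).
\]
\end{cor}

For an $\alpha$-regular class with $\alpha<\gamma/2$, the upper bound applies with $2\alpha$ in place of $\gamma$.

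\paragraph{Beyond tolerance.}
Finiteness of the regions is used only in Lemma~\ref{lem:bag} and at the level where $t_j=0$. Both uses disappear if every call to $\Bag$ has $O(v^*)$ voters. This gives Theorem~\ref{thm:dual}, which we prove in Appendix~\ref{app:dual}.

\subsection{Proof of Theorem \ref{thm:upper}}

We analyze SparseRERM$(S,\epsilon,T)$ and show that its excess loss is at most $3\epsilon$. Rescaling $\epsilon$ changes only the constant in \eqref{eq:n}. Define
\[
\rho_0=1,\qquad\rho_j=K_j^{-16},\qquad b_j=K_j^7V\qquad(j\ge1).
\]
We will use $K_1=2^{16}$, $K_{j+1}=K_j^2$ and $K_j\ge72\cdot4^j$. The first step is to describe what a level achieves on the sample.

\begin{lem}\label{lem:level}
Fix $S$. At every level $j$ that is reached, each attempt is accepted with conditional probability at least $\frac14$, and
\[
|E_j\setminus E|\le\rho_j\tau n,\qquad|E_{j-1}\cap I_j|\le b_j.
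\]
\end{lem}

\begin{proof}
If $t_j=0$, then $E_j\subseteq E$ because $N_x\subseteq U_x^\gamma$, and $E_{j-1}\cap I_j=\emptyset$. So assume $t_j\ge1$, and write $K=K_j$ and $W=\sum_iw(i)$. By induction on $j$, we have $|E_{j-1}|\le2\tau n$. Test (i) guarantees that throughout the level
\begin{equation}\label{eq:weight}
0\le W-n\le36\cdot512K\tau n\le\tfrac12K^2\tau n.
\end{equation}

Consider an attempt, and let $P$ give mass $w(i)/W$ to $\omega_i$. Indices in $E$ keep weight $1$, so $\hat h$ shows that $\OPT(P)\le\tau n/W$. Let $\zeta=\tau/K^2$. By \eqref{eq:weight}, $W\le K^2n$, so $\zeta\le\tau n/W$ as well. Since $t_j\ge T/(72\cdot2^j)\ge T/K$,
\[
\frac v\zeta\left(1+\frac1{t_j}\log\frac k\zeta\right)\le\frac{K^2v}\tau\left(1+2\log K+\frac KT\log\frac k\tau\right)\le\frac{K^3V}\tau\le m_j.
\]
By Lemma~\ref{lem:bag}, test (i) passes with probability at least $\frac12$.

The set in test (ii) has weight at most $2(W-n)+|E_{j-1}|\le2K^2\tau n$. As $m_j\le2K^3V/\tau$, the expected number of draws in it is at most $4K^5V$. So test (ii) fails with probability at most $\frac14$, and the attempt is accepted with probability at least $\frac14$.

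If $i\in E_j\setminus E$, then at least $18$ accepted classifiers have loss $1$ on $\omega_i$. The final weight of $i$ thus satisfies $w(i)-1\ge K^{18}/2$. By \eqref{eq:weight}, there are at most $K^{-16}\tau n$ such indices. Finally, $E_{j-1}$ is disjoint from $I_{j-1}$, so test (ii) gives $|E_{j-1}\cap I_j|\le36\cdot16K^5V\le b_j$.
\end{proof}

Next we show that the algorithm's choices reveal little about $S$. Fix a value of $\tau$, which also fixes $V$ and every $m_j$. The \emph{transcript} $\Theta_j$ lists, for each accepted attempt at a level $l\le j$, the index sequence in $[n]^{m_l}$ and the $t_l$ subsets of $[m_l]$ used by $\Bag_{t_l}$. Let $\Omega_j$ be the set of all lists of this shape. It is finite and does not depend on $S$. Each list in $\Omega_j$ mentions at most $36\sum_{l\le j}m_l\le b_j/\tau$ sample indices.

\begin{lem}\label{lem:density}
For every $S$ on which the algorithm selects $\tau$, and every $\theta\in\Omega_j$,
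\[
\Pr[\text{level $j$ is reached and }\Theta_j=\theta\mid S]\le e^{b_j}/|\Omega_j|.
\]
\end{lem}

\begin{proof}
Consider a round at level $l$, conditioned on the past. An attempt draws the sequence $(i_1,\dots,i_{m_l})$ with probability at most $n^{-m_l}\prod_sw(i_s)$, because $W\ge n$. Its subsets are uniform. All weights are at most $K_l^{36}$, and in an accepted attempt at most $16K_l^5V$ of the factors $w(i_s)$ exceed $1$. Conditioning on acceptance multiplies probabilities by at most $4$.

The accepted outcome therefore has density at most $4\exp(576K_l^5V\log K_l)$ with respect to the uniform distribution. Over $36$ rounds, the logarithms of these bounds sum to at most $K_l^7V/2$. Summing over $l\le j$ gives at most $b_j$.
\end{proof}

We also need a standard relative deviation bound, which is derived in Appendix~\ref{app:dev}. For a classifier $f$, let $A(f)=\{\omega:\ell_N(f,\omega)=1\}$.

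\begin{lem}\label{lem:dev}
Let $\lambda,\nu\in(0,1]$ and $u\ge1$, and let $\hat\cD$ be the empirical measure of $n'$ independent draws from $\cD$. Call a set $A$ of examples \emph{well estimated} if $|\hat\cD(A)-\cD(A)|\le\lambda(\cD(A)+\nu)$. For any fixed set $A$, each of the following holds with probability at least $1-e^{-u}$.
\begin{enumerate}
\item If $n'\lambda^2\nu\ge Cu$, then $A$ is well estimated.
\item If $n'\lambda^2\nu\ge C(v\log\frac k\nu+u)$, then $A(h)\setminus A$ and $A\setminus A(h)$ are well estimated for all $h\in\cH$.
\end{enumerate}
\end{lem}

The next lemma chains the levels together.

\begin{lem}\label{lem:chain}
Fix a possible value of $\tau$, the corresponding $V$, and $u\ge1$. Suppose $n\ge C_1\tau(V+u)/\epsilon^2$. The probability that the algorithm selects $\tau$ and stops at a level $j$ with $\ell_N(f_j,\cD)>|E|/n+2\epsilon$ is at most $e^{-u}$.
\end{lem}

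\begin{proof}
Define
\[
\nu_j=\rho_{j-1}\tau,\qquad\epsilon_j=\frac{\epsilon}{20\cdot2^j},\qquad\lambda_j=\frac{\epsilon_j}{\nu_j}.
\]

\emph{Step 1: consequences of not stopping.} If level $j$ is reached, then
\begin{equation}\label{eq:close}
\nu_j\ge\epsilon,\qquad|E_{j-1}|\le|E|+\nu_jn,\qquad|E\setminus E_{j-1}|\le\nu_jn.
\end{equation}
For $j=1$ this follows from $E_0=\emptyset$ and the choice of $\tau$. For $j\ge2$, Lemma~\ref{lem:level} gives $|E_{j-1}\setminus E|\le\nu_jn$. The failed stopping test gives $|E_{j-1}\setminus E|-|E\setminus E_{j-1}|>\epsilon n$. These two facts imply all three claims. Applying Lemma~\ref{lem:level} at level $j$, we conclude that
\begin{equation}\label{eq:new}
|E_j\setminus E_{j-1}|\le|E_j\setminus E|+|E\setminus E_{j-1}|\le2\nu_jn.
\end{equation}

\emph{Step 2: concentration.} By \eqref{eq:close} we need only consider levels with $\nu_j\ge\epsilon$, so $\lambda_j\le\frac1{40}$. We have $1/\rho_{j-1}\ge K_j^8/K_1^8$ and $K_j\ge4^j$. Hence
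\begin{equation}\label{eq:budget}
n\lambda_j^2\nu_j=\frac{n\epsilon^2}{400\cdot4^j\rho_{j-1}\tau}\ge\frac{C_1K_j^7(V+u)}{400K_1^8}\ge C_2(b_j+u+j),
\end{equation}
where $C_2\ge1$ can be made as large as we wish by the choice of $C_1$. In particular, $b_j\le\epsilon_jn$ and $b_j/\tau\le\lambda_jn$.

Let $A_0=\emptyset$ and $A_j=A(f_j)$, and put $A_j^+=A_j\setminus A_{j-1}$ and $A_j^-=A_{j-1}\setminus A_j$. Call level $j$ \emph{good} if $A_j^+$ and $A_j^-$ are well estimated, with parameters $\lambda_j$ and $\nu_j$, by the examples indexed by $[n]\setminus I_j$.

Fix $\theta\in\Omega_j$, and suppose first that $t_j\ge1$. Replaying $\theta$ on $S$, without the acceptance tests, defines $I_j$ and $f_1,\dots,f_j$. The set $I_j$ depends only on $\theta$, and the classifiers depend on $S$ only through the examples indexed by $I_j$. Conditioned on those examples, the remaining ones are independent draws from $\cD$, and there are at least $(1-\lambda_j)n$ of them. Let $\mathcal B_\theta$ be the set of samples $S$ for which the replayed level is not good. By \eqref{eq:budget} and the first part of Lemma~\ref{lem:dev},
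\begin{equation}\label{eq:bad}
\Pr[S\in\mathcal B_\theta]\le e^{-b_j-u-j}.
\end{equation}

If $j$ is the first level with $t_j=0$, replaying $\theta$ still defines $I_j$ and $A_{j-1}$. Let $\mathcal B_\theta$ now be the set of samples for which some choice of $f_j\in\cH$ makes the level not good. Here $T<36\cdot2^j\le K_j$, so
\[
v\log\frac k{\nu_j}\le TV+8V\log K_j\le b_j.
\]
Thus \eqref{eq:bad} follows from the second part of Lemma~\ref{lem:dev}. No later level is reached.

In both cases, Lemma~\ref{lem:density} bounds the probability that $\tau$ is selected and level $j$ is reached but is not good by
\[
\sum_{\theta\in\Omega_j}\frac{e^{b_j}}{|\Omega_j|}\Pr[S\in\mathcal B_\theta]\le e^{-u-j}.
\]
These bounds sum to at most $e^{-u}$. From now on, assume that $\tau$ is selected and that every level reached is good.

\emph{Step 3: telescoping.} Let $\mu_j(A)=\frac1n|\{i\notin I_j:\omega_i\in A\}|$. Since $|I_j|\le\lambda_jn$, goodness implies
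\begin{equation}\label{eq:good}
|\mu_j(A_j^\pm)-\cD(A_j^\pm)|\le2\lambda_j\big(\cD(A_j^\pm)+\nu_j\big).
\end{equation}
Put $s^+=|E_j\setminus E_{j-1}|/n$ and $s^-=|E_{j-1}\setminus E_j|/n$. Because $I_{j-1}\subseteq I_j$,
\[
\mu_j(A_j^+)=s^+,\qquad\mu_j(A_j^-)=s^--\frac{|E_{j-1}\cap I_j|}n\ge s^--\epsilon_j,
\]
where the inequality uses Lemma~\ref{lem:level} and $b_j\le\epsilon_jn$.

By \eqref{eq:new}, $s^+\le2\nu_j$. So \eqref{eq:good} first gives $\cD(A_j^+)\le3\nu_j$, and then $\cD(A_j^+)\le s^++8\epsilon_j$. For the other set, either $\cD(A_j^-)>3\nu_j$, or \eqref{eq:good} gives $\cD(A_j^-)\ge s^--9\epsilon_j$. Therefore
\[
\cD(A_j)-\cD(A_{j-1})\le\max\{s^+-s^-,-\nu_j\}+17\epsilon_j\le\frac{\max\{|E_j|,|E|\}-|E_{j-1}|}n+17\epsilon_j.
\]
The last step uses $s^+-s^-=(|E_j|-|E_{j-1}|)/n$ and the middle inequality of \eqref{eq:close}.

Let $j^*$ be the stopping level. For $1\le j<j^*$ we have $\max\{|E_j|,|E|\}=|E_j|$. Summing over $j\le j^*$ thus telescopes to
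\[
\ell_N(f_{j^*},\cD)\le\frac{\max\{|E_{j^*}|,|E|\}}n+17\sum_{j\ge1}\epsilon_j\le\frac{|E|}n+2\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
At the first level with $t_j=0$ we have $E_j\subseteq E$, so the algorithm stops there at the latest. By Lemma~\ref{lem:level}, a round takes at most four attempts in expectation. The expected number of calls is thus at most $1+4\sum_j36t_j\le4T+1$. The final $f_j$ is a function of $\hat h$ alone or of $36t_j\le T$ hypotheses. Since $\pi$ moves points by at most $\gamma/2$, the output $f_j\circ\pi$ is $T$-sparse.

Fix $h^*\in\cH$ with $\ell_{U^\gamma}(h^*,\cD)\le\OPT+\epsilon/2$. By Bernstein's inequality and \eqref{eq:n}, its empirical loss is at most $\OPT+\epsilon$ with probability at least $1-\delta/2$. On this event $|E|/n\le\OPT+\epsilon$. Consequently $\tau\le\tau^*$, where $\tau^*$ is the least power of two that is at least $\min\{1,\OPT+\epsilon\}$.

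Let $V^*$ be the value of $V$ at $\tau^*$, and let $u=\log\frac4\delta$. Since $\tau^*$ is within a factor of two of $\OPT+\epsilon$, condition \eqref{eq:n} gives $n\ge C_1\tau^*(V^*+u)/\epsilon^2$. For $\tau=2^{-i}\tau^*$ with $i\ge0$ we have $V\le(1+i)V^*$, and hence
\[
\tau(V+u+i)\le2^{-i}(1+i)\,\tau^*(V^*+u)\le\tau^*(V^*+u).
\]
So Lemma~\ref{lem:chain} applies to each such $\tau$, with $u+i$ in place of $u$. The failure probabilities sum to at most $2e^{-u}=\delta/2$. With probability at least $1-\delta$, Lemma~\ref{lem:net} then gives
\[
\ell_U(f_{j^*}\circ\pi,\cD)\le\ell_N(f_{j^*},\cD)\le\frac{|E|}n+2\epsilon\le\OPT+3\epsilon.\qedhere
\]
\end{proof}

\appendix

\section{Details for the Proof of Theorem \ref{thm:lower}}\label{app:lower}

We reduce from ordinary classification. The following bound is classical (compare \cite[Chapter 14]{DGL96}), and we prove it in the form we need.

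\begin{lem}\label{lem:cube}
Let $M\ge2$, $0\le\eta\le\frac14$, $\epsilon\le\frac1{16}$ and $\delta\le\frac18$. Suppose a learner receives $n$ draws $(i,y)$ from a distribution on $[M]\times\{\pm1\}$ and outputs $s\in\{\pm1\}^M$. Suppose also that $\Pr_{(i,y)}[s_i\ne y]\le\eta+\epsilon$ with probability at least $1-\delta$ whenever the best vector has error $\eta$. Then $n\ge c\,\frac{\eta+\epsilon}{\epsilon^2}(M+\log\frac1\delta)$.
\end{lem}

\begin{proof}
Put $\mu=2\eta+8\epsilon\le1$ and $\beta=8\epsilon/\mu$, and let $\xi=\mu\beta^2=64\epsilon^2/\mu\le\frac12$. For $\sigma\in\{\pm1\}^{M-1}$, let $P_\sigma$ give mass $1-\mu$ to $(M,+1)$, and mass $\frac{\mu(1+\beta y\sigma_i)}{2(M-1)}$ to each $(i,y)$ with $i<M$. The best error is $\mu(1-\beta)/2=\eta$. A successful output disagrees with $\sigma$ on at most a $\frac18$ fraction of $[M-1]$.

Two distributions with Hellinger affinity $a=\sum_\omega\sqrt{P(\omega)P'(\omega)}$ are at total variation distance at most $\sqrt{1-a^2}\le1-a^2/2$, and affinities multiply under products. If $\sigma$ and $\sigma'$ differ in one coordinate, then $P_\sigma$ and $P_{\sigma'}$ have affinity at least $1-\xi/(M-1)$.

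Suppose $n\le(M-1)/(8\xi)$. Then $P_\sigma^n$ and $P_{\sigma'}^n$ are at distance at most $\frac12$. For uniformly random $\sigma$, the expected fraction of wrong coordinates is therefore at least $\frac14$. This fraction exceeds $\frac18$ with probability at least $\frac17>\delta$, a contradiction. Hence $n>(M-1)/(8\xi)$.

The two constant vectors $\sigma$ give distributions with affinity at least $1-\xi$, and no output succeeds for both. Thus $2\delta\ge\frac12(1-\xi)^{2n}\ge\frac12e^{-4n\xi}$, so $n\ge\frac1{4\xi}\log\frac1{4\delta}$. The two bounds together prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The set system.} Let $r=\lfloor d\log_2(D/\gamma)/(24T)\rfloor$ and $v_0=\lceil\log_2T\rceil+5$. If $r\ge1$, let $M=\lfloor v/v_0\rfloor rv_0\ge vr/2$, and split $[M]$ into blocks of size $rv_0$. Apply Lemma~\ref{lem:system} to each block. Regard each entry as a subset of $\{\pm1\}^M$ by leaving the coordinates outside its block free. If $r=0$, let $M=v$, and let $\cF_{i,y}$ have the single entry $\{\sigma:\sigma_i\ne y\}$.

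In both cases $M\ge5$ and $M\ge c\,(v+\frac{vd}T\log\frac D\gamma)$. Each entry of $\cF_{i,y}$ is contained in $\{\sigma:\sigma_i\ne y\}$, and any $T$ or fewer vectors from this set lie in a common entry. At most $v$ entries can be independent. For $r\ge1$ this holds because each block contributes fewer than $v_0$ of them, and for $r=0$ because there are only $2^v$ vectors.

\emph{The class.} Let $x_{i,y}=10\,y\,i\,D\,e_1$, where $e_1$ is the first basis vector. A maximal $8\gamma$-separated subset of $U_{x_{i,y}}$ covers that ball at radius $8\gamma$. By comparing volumes, it has at least
\[
\left(\frac D{16\gamma}\right)^d\ge\left(\frac D\gamma\right)^{d/2}\ge2^{12rT}
\]
points. Assign to each entry $F$ of $\cF_{i,y}$ its own point $z_F$ of this subset, and call $B(z_F,\gamma)$ a \emph{small ball}.

For $\sigma\in\{\pm1\}^M$, define $h_\sigma$ as follows. On the small ball of $F\in\cF_{i,y}$, it equals $-y$ if $\sigma\in F$ and $y$ otherwise. Elsewhere it equals $+1$ if $z_1\ge0$ and $-1$ if $z_1<0$. Let $\cH=\{h_\sigma\}$. The points of a shattered set must lie in distinct small balls whose entries are independent. So the VC dimension of $\cH$ is at most $v$.

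\emph{Regularity.} The centers $z_F$ are at least $8\gamma$ apart, and at least $9D$ from the hyperplane $z_1=0$. Given a point $z$, every $h_\sigma$ is constant on the following ball of radius $\gamma$, which contains $z$.
\begin{itemize}
\item If $z$ lies in a small ball, take that ball.
\item If $\gamma<\|z-z_F\|\le2\gamma$, take the ball centered at $z+\gamma(z-z_F)/\|z-z_F\|$.
\item If $|z_1|\le\gamma$, take the ball centered at $z+\gamma e_1$ when $z_1\ge0$, and at $z-\gamma e_1$ otherwise.
\item In all other cases, take $B(z,\gamma)$.
\end{itemize}

\emph{The reduction.} Map each pair $(i,y)$ to the example $(x_{i,y},y)$. By construction,
\[
\ell_{U^\gamma}(h_\sigma,(x_{i,y},y))=\mathbf 1[\sigma_i\ne y].
\]
So a distribution on pairs with best error $\eta$ becomes a distribution with $\OPT=\eta$.

Let $f$ be $T$-sparse, with hypotheses $h_{\sigma^1},\dots,h_{\sigma^T}$ and combining function $G$. Put $s_i=G(\sigma_i^1,\dots,\sigma_i^T)$. Given $(i,y)$, choose $F\in\cF_{i,y}$ containing every $\sigma^t$ with $\sigma_i^t\ne y$. This entry contains none of the other $\sigma^t$. Hence each $h_{\sigma^t}$ equals $\sigma_i^t$ on all of $B(z_F,\gamma)$, and so $f(z_F)=s_i$. Since $z_F\in U_{x_{i,y}}$,
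\[
\ell_U(f,(x_{i,y},y))\ge\mathbf 1[s_i\ne y].
\]
A learner as in the theorem therefore yields a learner as in Lemma~\ref{lem:cube}, and the bound follows.
\end{proof}

\section{Relative Deviations for Finite Regions}\label{app:dev}

We use two published results. The first is Haussler's bound \cite{Hau95}: under any probability measure, a class of VC dimension at most $v$ has an $L_1$-cover of radius $s\in(0,1]$ and size at most $e(v+1)(2e/s)^v$.

The second combines the maximal inequality of \cite[Proposition 2.1]{GG01} with Talagrand's inequality \cite{Bou02}. Let $\Phi$ be a class of $[0,1]$-valued functions whose $L_2(Q)$ covering numbers are at most $(a/s)^q$ for all $Q$ and all $s\in(0,1]$, where $a\ge5$ and $q\ge1$. Suppose $\Ev_{\cD}\phi^2\le\nu\le1$ for all $\phi\in\Phi$. Then, with probability at least $1-e^{-u}$ over $n'$ independent draws,
\begin{equation}\label{eq:tal}
\sup_{\phi\in\Phi}|\Ev_{\hat\cD}\phi-\Ev_{\cD}\phi|\le C\left(\sqrt{\frac{\nu\Gamma}{n'}}+\frac\Gamma{n'}\right),\qquad\Gamma=q\log\frac a\nu+u.
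\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:dev}]
The first part is Bernstein's inequality. For the second, let $Q$ be any distribution on examples. Let $Q'$ be the law of a uniform point of $N_x$, where $(x,y)\sim Q$. Then
\[
Q\big(A(h)\triangle A(h')\big)\le k\,Q'\{z:h(z)\ne h'(z)\}.
\]
By Haussler's bound, the sets $A(h)$ have an $L_1(Q)$-cover of radius $s$ and size at most $(Ck/s)^v$. Taking complements and intersecting with a fixed set do not increase distances. So the same bound holds, with a larger $C$, for the family $\mathcal A$ of all sets $A(h)\setminus A$ and $A\setminus A(h)$.

For $A'\in\mathcal A$, let
\[
\phi_{A'}=\frac{\nu}{\max\{\nu,\cD(A')\}}\,\mathbf 1_{A'}.
\]
Then $\Ev_{\cD}\phi_{A'}^2\le\nu$. Cover the sets at $L_1$-radius $s^2/4$ and the scalar factors at radius $s/2$. This shows that the functions $\phi_{A'}$ have $L_2(Q)$ covering numbers at most $(Ck/s)^{2v+1}$. Since $k\ge5$, we get $\Gamma=O(v\log\frac k\nu+u)$. Under the assumption on $n'$, the right side of \eqref{eq:tal} is thus at most $\lambda\nu$. Undoing the scaling gives $|\hat\cD(A')-\cD(A')|\le\lambda\max\{\nu,\cD(A')\}$ for all $A'\in\mathcal A$.
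\end{proof}

\section{Proof of Theorem \ref{thm:dual}}\label{app:dual}

In this appendix $\gamma\ge0$, $N=U$, and $\pi$ is the identity. No geometry is used, so for $\gamma=0$ the instance space may be arbitrary. We first replace Lemma~\ref{lem:bag}, using the dual sparsification of \cite{MY16} in the same way as \cite{Mon26,HS26}.

\begin{lem}\label{lem:bagdual}
The conclusion of Lemma~\ref{lem:bag} holds for $N=U$ whenever $m\ge v/\zeta$ and $t\ge C_0v^*$.
\end{lem}

\begin{proof}
Given the $m$ training examples, let $Q$ be the law of one voter. Call $(x,y)$ \emph{heavy} if $Q\{h:h(z)\ne y\}\ge\frac14$ for some $z\in U_x$. Apply Lemma~\ref{lem:core} with $p=\frac14$. If $\omega_i$ is heavy with respect to the other $m$ examples, then $Z_i\ne\emptyset$, so $a_i\ge\frac14$. By exchangeability, the expected $P$-mass of the heavy examples is at most
\[
16\,\OPT(P)+\frac{40v\log40}{m+1}\le164\max\{\OPT(P),\zeta\}.
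\]
With probability at least $\frac23$, this mass is at most $512\max\{\OPT(P),\zeta\}$.

Now apply the VC uniform convergence theorem to the dual class. If $C_0$ is large enough, then with probability at least $\frac56$ the fraction of voters with $h(z)=1$ is within $\frac14$ of $Q\{h:h(z)=1\}$ for all $z$. In that case the majority has robust loss only on heavy examples. Both events hold with probability at least $\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
Run SparseRERM with $V=v$, and with $t_j=\lceil C_0v^*\rceil$ at every level. For $\zeta=\tau/K_j^2$ we have $m_j\ge v/\zeta$. So Lemma~\ref{lem:level} holds, with Lemma~\ref{lem:bagdual} in place of Lemma~\ref{lem:bag}. The proofs of Lemmas~\ref{lem:density} and~\ref{lem:chain} are unchanged, except that the case $t_j=0$ never occurs. That case was the only use of the second part of Lemma~\ref{lem:dev}.

The final argument in the proof of Theorem~\ref{thm:upper}, with $V=V^*=v$, now gives robust loss at most $\OPT+3\epsilon$ with probability at least $1-\delta$, provided that
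\[
n\ge C\,\frac{\OPT+\epsilon}{\epsilon^2}\Big(v+\log\frac1\delta\Big).
\]

By Lemma~\ref{lem:level}, the algorithm stops no later than the first level with $\rho_j\tau\le\epsilon$. Since $\rho_j=2^{-2^{j+7}}$, there are $O(\log\log\frac4\epsilon)$ levels. Each makes at most $144\lceil C_0v^*\rceil$ calls in expectation, and the output is a function of $36\lceil C_0v^*\rceil$ hypotheses. Replacing $\epsilon$ by $\epsilon/3$ completes the proof.
\end{proof}

Theorem~\ref{thm:dual} also shows that the condition on $v$ in Theorem~\ref{thm:lower} is necessary up to an additive constant. The dual VC dimension is less than $2^{v+1}$ \cite{Ass83}. So if $v\le\log_2T-C$, the learner above is $T$-sparse, and its sample complexity does not depend on $d$, $D$ or $\gamma$.

\end{document}
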